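\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,hyperref}

\DeclareMathOperator{\Off}{Off}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\col}{col}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\graph}{\mathcal{G}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The best signs in stochastic probing]{Upper and lower bounds for the best choice of signs in stochastic probing methods}
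\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Probing approximates the trace of a function $f(A)$ of a symmetric $n\times n$ matrix by one quadratic form for each color of a graph coloring. Frommer, Rinelli and Schweitzer gave conditions under which independent random signs in the probing vectors reduce the error from order $n$ to order $\sqrt n$. We determine, up to the power of a logarithm, what can be reached when the signs may depend on $A$ but not on $f$. For every symmetric $A$ and every coloring, one choice of signs gives an error of $\O(\log^4 n)$ times the total variation of $f$, for all $f$ at once. The same bound holds in root mean square for an unbiased estimator with $3$-wise independent signs, whereas $4$-wise independence forces the usual variance. A logarithm is unavoidable: for each fixed $d\geq1$ we construct tridiagonal M-matrices on which, with the standard distance-$d$ coloring, every choice of signs has error $\Omega(\log n)$ for some step function. For analytic $f$ and banded or lattice matrices we obtain bounds independent of $n$. The results describe the attainable accuracy; they do not provide a cheaper way to compute the trace.
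\end{abstract}

\maketitle

\section{Introduction}
Log-determinants, entropies, graph energies and eigenvalue counts are all of the form $\trace(f(A))$ with a symmetric matrix $A\in\R^{n\times n}$. For large $n$ they are usually approximated by a few quadratic forms $\vec w^Tf(A)\vec w$. Hutchinson's estimator~\cite{Hutchinson} takes vectors of random signs. Probing methods~\cite{FSS,SLO,TangSaad} take the indicator vectors of the classes of a distance-$d$ coloring of the graph of $A$. Stochastic probing~\cite{ASE,FRS} keeps these supports and puts random signs on them. We refer to~\cite{EKN} for a current survey and to~\cite{Multilevel,Papace} for recent work on multilevel variants and on colorings.

Our starting point is the analysis of Frommer, Rinelli and Schweitzer~\cite{FRS}. Suppose that the entries of $f(A)$ at distance larger than $d$ have a common sign. Two of their results then describe the error as a function of the signs in the probing vectors. The \emph{worst} signs are those of deterministic probing, with an error bound of order $n$. \emph{Typical} signs give an error bound of order $\sqrt n$. This raises the question of what the \emph{best} signs achieve. Since probing vectors are built without reference to $f$, we require one choice to serve all functions simultaneously.

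We show that the answer is polylogarithmic in $n$. For every symmetric $A$ and every coloring there are signs such that, with one vector per color, the error is at most
\[
 c\,\log^4 n\cdot\TV(f)\qquad\text{for all $f$ of bounded variation},
\]
where $c$ is an absolute constant (Theorem~\ref{thm:main}). No sparsity, decay or sign condition is needed. In particular, a single vector with entries $\pm1$ counts the eigenvalues of $A$ in every interval up to $\O(\log^4 n)$. The same accuracy is reached in root mean square by an unbiased estimator in which any three signs are independent (Theorem~\ref{thm:unbiased}). Three cannot be replaced by four. In the other direction, the factor $\log^4n$ cannot be replaced by $o(\log n)$, even for tridiagonal M-matrices (Theorem~\ref{thm:lower}). We are not aware of an earlier bound below order $\sqrt n$ for sign vectors in this setting.

The signs depend on the entries of $A$, and this is necessary (Proposition~\ref{prop:oblivious}). For Laplacians and adjacency matrices of unweighted graphs, they are thus determined by the graph and its coloring. Our general construction uses the eigenvectors of $A$, so it establishes the limits of the estimator and is not a fast algorithm.

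\subsection{Outline}
Section~\ref{sec:review} collects known results on probing and the probabilistic tools that we use. Section~\ref{sec:upper} constructs the signs, derives the error and variance bounds, and removes the dependence on $n$ for analytic functions of banded and lattice matrices. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:related} explains the connections with earlier work on balancing problems, and Section~\ref{sec:conclusions} lists open questions.

\subsection{Notation}
We write $\graph(A)$ for the graph of $A$, $\sigma(A)$ for its spectrum, and $\Off(B)$ for $B$ with its diagonal set to zero. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Further, $\langle Y,B\rangle=\trace(Y^TB)$, and $\preceq$ is the semidefinite order. For an index set $S$, the orthogonal projector onto the coordinates in $S$ is $P_S$, and $B_S=P_SBP_S$. The total variation of $f$ on a given interval $[a,b]\supset\sigma(A)$ is $\TV(f)$, and $\Pi_d$ is the space of polynomials of degree at most $d$. The letter $c$ stands for positive absolute constants, which may differ between occurrences. Throughout, $n\geq2$.

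\section{Review of basic results}\label{sec:review}

\subsection{Probing with signs}
A partition $C_1,\dots,C_m$ of $\{1,\dots,n\}$ is a distance-$d$ coloring of $\graph(A)$ if distinct nodes in the same class have distance larger than $d$. We allow $d=0$, in which case every partition qualifies. For $\vec x\in\{\pm1\}^n$, put $\vec w_\ell=P_{C_\ell}\vec x$ and
\[
 \T_{\vec x}(f(A))=\sum_{\ell=1}^m\vec w_\ell^Tf(A)\vec w_\ell .
\]
The error of this approximation is
\begin{equation}\label{eq:error}
 \err_{\vec x}(f)=\T_{\vec x}(f(A))-\trace(f(A))
 =\sum_{\ell=1}^m\sum_{\substack{i,j\in C_\ell\\ i\neq j}}x_ix_j[f(A)]_{ij}.
\end{equation}
It vanishes for $f\in\Pi_d$. Deterministic probing uses $\vec x=\vec1$, and stochastic probing uses independent Rademacher entries. Let $E_d(f)$ be the error of best uniform approximation of $f$ by $\Pi_d$ on $[a,b]$.

\begin{theorem}[Theorem~2.6, Lemma~3.5 and Propositions~3.10 and~3.15 in~\cite{FRS}]\label{thm:FRS}
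For a symmetric $A$ and a distance-$d$ coloring, $|\err_{\vec1}(f)|\leq2nE_d(f)$. For independent Rademacher signs,
\begin{equation}\label{eq:variance}
 \Var[\T_{\vec x}(f(A))]=2\sum_{\ell=1}^m\|\Off(f(A)_{C_\ell})\|_F^2 .
\end{equation}
If the entries of $f(A)$ at distance larger than $d$ have a common sign, then this variance is at most $4nE_d(f)^2$, and $|\err_{\vec x}(f)|\leq|\err_{\vec1}(f)|$ for every sign vector $\vec x$.
\end{theorem}

To treat all $f$ at once, we define
\[
 \disc(\vec x)=\max_{t\in\R}|\err_{\vec x}(\chi_{(-\infty,t]})|,
 \qquad \TV_d(f)=\inf_{p\in\Pi_d}\TV(f-p),
\]
where $\chi$ denotes an indicator function. Let $\mu_1<\dots<\mu_r$ be the distinct eigenvalues of $A$. On $\sigma(A)$ we have $f=f(\mu_r)+\sum_{k<r}(f(\mu_k)-f(\mu_{k+1}))\chi_{(-\infty,\mu_k]}$. Applying this to $f-p$ gives
\begin{equation}\label{eq:koksma}
 |\err_{\vec x}(f)|\leq\disc(\vec x)\cdot\TV_d(f),
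\end{equation}
which is Koksma's inequality in the present setting.

\subsection{Concentration inequalities}
A random vector $\vec y$ is \emph{$s^2$-subgaussian} if $\E[\exp(\vec v^T\vec y)]\leq\exp(s^2\|\vec v\|_2^2/2)$ for all $\vec v$. By Hoeffding's lemma, a vector of independent centered entries, each confined to an interval of length $2$, is $1$-subgaussian. We use the following consequence of successive conditioning. Suppose that each $\vec z_t$ is such a vector conditionally on the past, and that $B_t$ is determined by the past with $\|B_t\|_2\leq\kappa$. Then
\begin{equation}\label{eq:martingale}
 \textstyle\sum_{t=0}^{\tau-1}B_t\vec z_t\quad\text{is $\tau\kappa^2$-subgaussian.}
\end{equation}

\begin{theorem}[\cite{HKZ}, \cite{RV} and~\cite{Tropp}, respectively]\label{thm:tools}
Let $u\geq1$.
\begin{enumerate}
\item[(i)] If $\vec y$ is $s^2$-subgaussian and $Q\succeq0$, then $\vec y^TQ\vec y\leq s^2(2\trace(Q)+3u\|Q\|_2)$ with probability at least $1-e^{-u}$.
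\item[(ii)] If $\vec z$ has independent centered entries of modulus at most $2$ and $Q$ is a square matrix, then $|\vec z^TQ\vec z-\E[\vec z^TQ\vec z]|\leq c(\sqrt u\,\|Q\|_F+u\|Q\|_2)$ with probability at least $1-e^{-u}$.
\item[(iii)] Let $X_i\succeq0$ be independent random $p\times p$ matrices with $\|X_i\|_2\leq\rho$ and $\sum_i\E[X_i]\preceq\mu I$. Then $\prob(\|\sum_iX_i\|_2\geq t)\leq p\,(e\mu/t)^{t/\rho}$ for $t\geq\mu$.
\end{enumerate}
\end{theorem}

\section{Probing with balanced signs}\label{sec:upper}
In Sections~\ref{sec:uniform}--\ref{sec:analysis} we work with arbitrary positive semidefinite matrices $H_1,\dots,H_n\in\R^{n\times n}$ such that $\sum_kH_k\preceq I$. We seek signs for which all the forms $\vec x^TM_k\vec x$ are small, where
\[
 M_k=\Off(H_1+\dots+H_k),\qquad k=1,\dots,n.
\]
Let $\M$ be the convex hull of the matrices $\pm M_k$, and put $\Lambda=\log n$. In these subsections $n$ exceeds a sufficiently large absolute constant, and \emph{with high probability} means with probability at least $1-c/n$.

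\subsection{Uniform bounds on $\M$}\label{sec:uniform}
If $0\leq h_k\leq\gamma$ for all $k$, then both $\sum_kh_kH_k$ and its diagonal part lie between $0$ and $\gamma I$. Hence
\begin{equation}\label{eq:offnorm}
 \textstyle\|\Off(\sum_kh_kH_k)\|_2\leq\gamma .
\end{equation}
In particular, $\|M\|_2\leq1$ on $\M$. The next lemma converts a tail bound for one matrix into a bound for all of $\M$.

\begin{lemma}\label{lem:uniform}
Fix an index set $S$ and numbers $0<\alpha\leq\beta$. Let $\psi$ be a random seminorm on the symmetric $n\times n$ matrices such that, for every fixed $B$ and every $u\geq1$,
\begin{equation}\label{eq:hypothesis}
 \prob\big(\psi(B)>\|B\|_2(\alpha\rank(B)+\beta u)\big)\leq e^{-u}.
\end{equation}
Then, with high probability,
\[
 \psi(M_S)\leq36\alpha\|M_S\|_*+c\beta\Lambda^2\qquad\text{for all }M\in\M .
\]
\end{lemma}

\begin{proof}
Each $M\in\M$ equals $\Off(\sum_k(g_k^+-g_k^-)H_k)$ for two nonincreasing sequences $g^\pm$ with values in $[0,1]$. For $j\geq0$, round both sequences down to multiples of $2^{-j-1}$ and call the resulting matrix $N_j$. By~\eqref{eq:offnorm}, $\|M-N_j\|_2\leq2^{-j}$. A rounded sequence is determined by the sizes of its $2^{j+1}$ superlevel sets. Thus $N_j$ takes at most $(n+1)^{4\cdot2^j}$ values as $M$ varies.

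Let $B_j$ arise from $(N_j)_S$ by replacing all eigenvalues of modulus at most $2^{1-j}$ by zero. Let $r_j$ be the number of singular values of $M_S$ above $2^{-j}$. Then $B_0=0$ and $\|M_S-B_j\|_2\leq3\cdot2^{-j}$, and Weyl's inequality gives $\rank(B_j)\leq r_j$. Therefore, for $j\geq1$,
\[
 \|B_j-B_{j-1}\|_2\leq9\cdot2^{-j},\qquad\rank(B_j-B_{j-1})\leq2r_j .
\]
Summing a geometric series for each singular value shows that $\sum_j2^{-j}r_j\leq2\|M_S\|_*$.

There are at most $(n+1)^{6\cdot2^j}\leq n^{7\cdot2^j}$ possible differences $B_j-B_{j-1}$. We apply~\eqref{eq:hypothesis} to each of them with $u=8\cdot2^j\Lambda$. We also apply it with $u=3\Lambda$ to the matrices $\vec e_i\vec e_i^T$ and $\vec e_i\vec e_k^T+\vec e_k\vec e_i^T$, $i<k$. All these bounds hold together with probability at least $1-2/n$.

Put $j_*=\lceil2\log_2n\rceil$. The entries of $M_S-B_{j_*}$ have modulus at most $3n^{-2}$, so the last group of bounds gives $\psi(M_S-B_{j_*})\leq15\beta\Lambda$. Consequently,
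\[
 \psi(M_S)\leq\sum_{j=1}^{j_*}9\cdot2^{-j}\big(2\alpha r_j+8\beta\,2^j\Lambda\big)+15\beta\Lambda
 \leq36\alpha\|M_S\|_*+c\beta\Lambda^2.\qedhere
\]
\end{proof}

We also need to represent the vectors $M_k\vec y$. For $s=0,\dots,\lfloor\log_2n\rfloor$, cut $\{1,\dots,n\}$ into consecutive intervals of length $2^s$, the last one possibly shorter. This gives at most $3n$ intervals $\mathcal I$. Put $H_{\mathcal I}=\sum_{k\in\mathcal I}H_k$ and $F_{\mathcal I}=\Off(H_{\mathcal I})$, and let $G(\vec y)$ be the matrix with columns $F_{\mathcal I}\vec y$. Then
\begin{equation}\label{eq:dyadic}
 \sum_{\mathcal I}F_{\mathcal I}^2\preceq c\Lambda I,
 \qquad M_k\vec y=G(\vec y)\vec a_k\quad\text{with }\|\vec a_k\|_2^2\leq c\Lambda,
\end{equation}
where $\vec a_k$ does not depend on $\vec y$. Indeed, for fixed $s$ we have $\sum H_{\mathcal I}^2\preceq\sum H_{\mathcal I}\preceq I$, and likewise for the diagonal parts. The first claim follows from $(X-Z)^2\preceq2X^2+2Z^2$ for symmetric $X,Z$. The second holds because $\{1,\dots,k\}$ is a disjoint union of intervals, at most one for each $s$.

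\subsection{Description of the rounding procedure}
We start at $\vec y=0$ and fix the signs in $\O(\Lambda)$ rounds. A step $\vec\Delta$ changes $\vec y^TM\vec y$ by
\[
 2\vec y^TM\vec\Delta+\vec\Delta^TM\vec\Delta .
\]
We keep the first term small by a regularized least squares correction on the coordinates that remain free. The second term can be large. We cancel it in the following round by introducing weak correlations into the next step.

The parameters are
\[
 \delta=10^{-6},\qquad\tau=\lceil2\Lambda/\delta\rceil,\qquad\varepsilon=\eta/\Lambda,\qquad L=\Lambda^5/\eta^4 .
\]
Here $\eta\leq\delta/5$ is a sufficiently small positive absolute constant. Until the end of the proof of Theorem~\ref{thm:balance}, the constants $c$ in our estimates do not depend on $\eta$.

Let $S_0=\{1,\dots,n\}$, and obtain $S_{t+1}$ from $S_t$ by deleting each element independently with probability $\delta$. These deletions do not depend on anything else in the procedure. Put $\vec y_0=0$. Round $t=0,\dots,\tau-1$ computes $\vec y_{t+1}=\vec y_t+\vec\Delta_t$. In this round we write
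\[
 S=S_t,\quad S'=S_{t+1},\quad U=S\setminus S',\quad\vec y=\vec y_t,\quad
 G=P_SG(\vec y),\quad\Gamma=G^TP_{S'}G+LI,
\]
and we let $\phi_t(M)=\sum_{s<t}\vec\Delta_s^TM\vec\Delta_s$.
\begin{enumerate}
\item Among the symmetric matrices $Y=Y_S$ with $\|Y\|_2\leq\varepsilon$, choose one that minimizes
\[
 \max_{M\in\M}|\phi_t(M)+\langle Y,M\rangle| .
\]
Ties are broken by a fixed rule, so $Y$ does not depend on $U$.
\item Call the round \emph{admissible} if
\begin{equation}\label{eq:admissible}
 \max_{i\in S}|y_i|\leq\tfrac12,\qquad
 \max_i\|G^T\vec e_i\|_2\leq\varepsilon\sqrt L,\qquad G^TG\preceq2\Gamma .
\end{equation}
If it is not admissible, put $\vec\Delta_t=0$ and go to the next round.
\item Using fresh randomness, draw a vector $\vec z$ supported on $U$, with independent centered entries such that $y_i+z_i\in\{\pm1\}$ for $i\in U$. Its covariance matrix $\Sigma$ is diagonal, with entries $1-y_i^2$ on $U$.
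\item Put $\vec\Delta_t=\Theta\vec z$, where $\Sigma^\dagger$ is the pseudoinverse and
\[
 \Theta=(I+W)(P_U+\widehat Y),\qquad W=-P_{S'}G\Gamma^{-1}G^T,\qquad
 \widehat Y=\frac{P_{S'}Y\Sigma^\dagger}{2\delta(1-\delta)} .
\]
\end{enumerate}
The nonzero rows of $W$ and $\widehat Y$ lie in $S'$. Thus an admissible step is supported on $S$ and agrees with $\vec z$ on $U$. If all rounds are admissible and $S_\tau=\emptyset$, then $\vec y_\tau$ is a sign vector.

\subsection{Analysis of the rounding procedure}\label{sec:analysis}

\begin{lemma}\label{lem:norms}
In an admissible round,
\begin{gather*}
 \|\widehat Y\|_2\leq\varepsilon/\delta,\qquad\|W\|_2\leq\sqrt2,\qquad\|\Gamma^{-1}G^T\|_2\leq\sqrt{2/L},\\
 \|\Theta\|_2\leq3,\qquad\|G^T\Theta\|_2\leq2\sqrt L,\qquad\|\Theta^T\vec e_i\|_2\leq c\varepsilon\quad\text{for }i\in S'.
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from $\|\Sigma^\dagger\|_2\leq4/3$, and it gives $\|P_U+\widehat Y\|_2\leq6/5$. By the definition of $\Gamma$ and by~\eqref{eq:admissible},
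\[
 \|P_{S'}G\Gamma^{-1/2}\|_2\leq1,\qquad\|\Gamma^{-1/2}\|_2\leq L^{-1/2},\qquad\|\Gamma^{-1/2}G^T\|_2\leq\sqrt2 .
\]
This yields the bounds for $W$, $\Gamma^{-1}G^T$ and $\Theta$. The bound for $G^T\Theta$ follows from $G^T(I+W)=L\Gamma^{-1}G^T$. Finally, for $i\in S'$ we have $\vec e_i^T\Theta=\vec e_i^T\widehat Y+\vec e_i^TW(P_U+\widehat Y)$, and $\|W^T\vec e_i\|_2\leq\varepsilon\sqrt L\cdot\sqrt{2/L}$.
\end{proof}

Condition on all the sets $S_0,\dots,S_\tau$. By~\eqref{eq:martingale} and Lemma~\ref{lem:norms}, $\vec y_t$ is then $c\Lambda$-subgaussian. For a matrix $B$ with $n$ columns, $\|BG(\vec y)\|_F^2=\vec y^TQ\vec y$ with $Q=\sum_{\mathcal I}F_{\mathcal I}B^TBF_{\mathcal I}$. By~\eqref{eq:dyadic}, $\trace(Q)\leq c\Lambda\|B\|_F^2$ and $\|Q\|_2\leq c\Lambda\|B\|_2^2$. Hence, if $B$ depends only on the sets and $u\geq1$, Theorem~\ref{thm:tools}(i) gives
\begin{equation}\label{eq:gradient}
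 \|BG(\vec y_t)\|_F^2\leq c\Lambda^2\big(\|B\|_F^2+u\|B\|_2^2\big)
\end{equation}
with conditional probability at least $1-e^{-u}$.

\begin{lemma}\label{lem:admissible}
Each fixed round is admissible with high probability.
\end{lemma}

\begin{proof}
First condition on all the sets. For $i\in S_t$, the entry $[\vec y_t]_i$ is $c\Lambda\varepsilon^2$-subgaussian by~\eqref{eq:martingale} and the last bound in Lemma~\ref{lem:norms}. Theorem~\ref{thm:tools}(i) with $u=2\Lambda$ shows that, with high probability, the squares of all these entries are at most $c\Lambda^2\varepsilon^2=c\eta^2\leq1/4$. Likewise, \eqref{eq:gradient} with $B=\vec e_i^T$ and $u=2\Lambda$ shows that, with high probability, $\|G^T\vec e_i\|_2^2\leq c\Lambda^3\leq\Lambda^3/\eta^2=\varepsilon^2L$ for all $i$.

For the third condition, we instead condition on the history before $U$ is drawn, and we suppose that the second condition holds. Put $Z=G^TG+LI$, and let $\xi_i$ be the indicator of $i\in U$. The matrices $X_i=\xi_iZ^{-1/2}G^T\vec e_i\vec e_i^TGZ^{-1/2}$ are independent, have norm at most $\varepsilon^2$, and satisfy $\sum_i\E[X_i]\preceq\delta I$. By Theorem~\ref{thm:tools}(iii), $G^TP_UG\preceq Z/2$ except with probability $3n(2e\delta)^{1/(2\varepsilon^2)}\leq1/n$. In that case $\Gamma=Z-G^TP_UG\succeq Z/2\succeq G^TG/2$.
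\end{proof}

The next lemma is the central estimate. A round produces the requested correction $\langle Y,M\rangle$, up to an error that the coordinates in $S'$ are able to remove and a polylogarithmic remainder.

\begin{lemma}\label{lem:round}
There is $R\leq c\eta^{-2}\Lambda^3$ such that, for each fixed $t$, with high probability round $t$ is admissible and
\begin{equation}\label{eq:round}
 |\vec\Delta_t^TM\vec\Delta_t-\langle Y,M\rangle|\leq\varepsilon\|M_{S'}\|_*+R\qquad\text{for all }M\in\M .
\end{equation}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:uniform} four times, each time under a conditioning that fixes $S$. Below, $B$ is a fixed nonzero symmetric matrix of rank $r$, so that $\|B\|_F\leq\sqrt r\,\|B\|_2$. Bounds involving $u$ hold with probability at least $1-e^{-u}$. The resulting estimates \eqref{eq:shrink}--\eqref{eq:bias} hold with high probability for all $M\in\M$ simultaneously. As before, $\xi_i$ is the indicator of $i\in U$.

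\emph{Passing from $S$ to $S'$.} Condition on the history before $U$ is drawn, and let $\psi(B)=\|P_UB\|_*$. The sum $\|P_UB\|_F^2=\sum_i\xi_i\|B\vec e_i\|_2^2$ has independent terms in $[0,\|B\|_2^2]$ and mean at most $\delta r\|B\|_2^2$. By Theorem~\ref{thm:tools}(iii) with $p=1$, it is at most $(8\delta r+u)\|B\|_2^2$. Therefore
\[
 \psi(B)\leq\sqrt r\,\|P_UB\|_F\leq\|B\|_2\big(3\sqrt\delta\,r+u/\sqrt\delta\big).
\]
Since $M_S-M_{S'}=P_UM_S+P_{S'}M_SP_U$, we obtain
\[
 \|M_S-M_{S'}\|_*\leq2\psi(M_S)\leq216\sqrt\delta\,\|M_S\|_*+c\Lambda^2 .
\]
As $216\sqrt\delta<1/2$, this gives
\begin{equation}\label{eq:shrink}
 \|M_S\|_*\leq2\|M_{S'}\|_*+c\Lambda^2 .
\end{equation}

\emph{Sampling the correction.} Under the same conditioning $Y$ is fixed. Let
\[
 \psi(B)=\Big|\sum_{\substack{i,j\in S\\ i\neq j}}\Big(\frac{(1-\xi_i)\xi_j}{\delta(1-\delta)}-1\Big)[Y]_{ij}[B]_{ij}\Big|
 =\frac{|(1-2\delta)\vec\zeta^TQ\vec1-\vec\zeta^TQ\vec\zeta|}{\delta(1-\delta)} .
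\]
Here $\zeta_i=\xi_i-\delta$ for $i\in S$, and $Q$ is indexed by $S$, with zero diagonal and off-diagonal entries $[Y]_{ij}[B]_{ij}$. Since $\|Y\|_2\leq1$, the Cauchy--Schwarz inequality bounds the absolute sum of row $i$ of $Q$ by $\|B\vec e_i\|_2$. Thus $\|Q\vec1\|_2\leq\|B\|_F$, $\|Q\|_F\leq\|B\|_F$ and $\|Q\|_2\leq\|B\|_2$. Parts (i) and (ii) of Theorem~\ref{thm:tools}, applied to the linear and the quadratic term, give
\begin{equation}\label{eq:chaos}
 \psi(B)\leq c\|B\|_2(\sqrt{ru}+u)\leq c\|B\|_2\Big(\eta\varepsilon r+\frac u{\eta\varepsilon}\Big).
\end{equation}
In an admissible round, $2\widehat Y\Sigma=P_{S'}YP_U/(\delta(1-\delta))$. Because $M$ has zero diagonal, we then get
\begin{equation}\label{eq:sampling}
 |2\trace(M_S\widehat Y\Sigma)-\langle Y,M\rangle|\leq c\eta\varepsilon\|M_S\|_*+c\eta^{-2}\Lambda^3 .
\end{equation}

\emph{The rounding noise.} Condition on the history before $\vec z$ is drawn in an admissible round. Let $\psi(B)=|\vec z^T\Theta^TB\Theta\vec z-\trace(\Theta^TB\Theta\Sigma)|$. By Theorem~\ref{thm:tools}(ii) and $\|\Theta\|_2\leq3$, this seminorm also satisfies~\eqref{eq:chaos}. Since $\vec\Delta_t$ is supported on $S$,
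\begin{equation}\label{eq:noise}
 |\vec\Delta_t^TM\vec\Delta_t-\trace(\Theta^TM_S\Theta\Sigma)|\leq c\eta\varepsilon\|M_S\|_*+c\eta^{-2}\Lambda^3 .
\end{equation}

\emph{The bias caused by $W$.} Condition on all the sets, and let $\psi(B)=\|BP_{S'}G(\vec y_t)\|_*$. By~\eqref{eq:gradient},
\[
 \psi(B)\leq\sqrt r\,\|BP_{S'}G(\vec y_t)\|_F\leq c\Lambda\|B\|_2(r+u).
\]
In an admissible round, Lemma~\ref{lem:norms} and $\Lambda/\sqrt L\leq\eta\varepsilon$ then give
\begin{equation}\label{eq:bias}
 \|M_SW\|_*\leq\sqrt{2/L}\;\psi(M_S)\leq c\eta\varepsilon\big(\|M_S\|_*+\Lambda^2\big).
\end{equation}

\emph{Combining the estimates.} By Lemma~\ref{lem:admissible}, we may assume that the round is admissible. Expand $\trace(\Theta^TM_S\Theta\Sigma)$ using the definition of $\Theta$. Each term containing $W$ has a factor $M_SW$ or $W^TM_S$, and all its other factors have bounded spectral norm. These terms therefore contribute at most $c\|M_SW\|_*$ in modulus. The remaining terms are
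\[
 \trace(M_U\Sigma)+2\trace(M_S\widehat Y\Sigma)+\trace(\widehat Y^TM_S\widehat Y\Sigma).
\]
The first vanishes because $M$ has zero diagonal. The last has modulus at most $c\varepsilon^2\|M_S\|_*\leq c\eta\varepsilon\|M_S\|_*$. By \eqref{eq:sampling}--\eqref{eq:bias}, the left-hand side of~\eqref{eq:round} is thus at most $c\eta\varepsilon\|M_S\|_*+c\eta^{-2}\Lambda^3$. Now insert~\eqref{eq:shrink} and take $\eta$ so small that $2c\eta\leq1$.
\end{proof}

\begin{theorem}\label{thm:balance}
Let $H_1,\dots,H_K\in\R^{n\times n}$ be positive semidefinite with $\sum_kH_k\preceq I$. Then there is $\vec x\in\{\pm1\}^n$ such that
\[
 \Big|\sum_{j=1}^k\big(\vec x^TH_j\vec x-\trace(H_j)\big)\Big|\leq c\log^4(n+K),\qquad k=1,\dots,K.
\]
\end{theorem}

\begin{proof}
By adding zero matrices and zero rows and columns, we may assume that $K=n$ and that $n$ is large. The left-hand side equals $|\vec x^TM_k\vec x|$. Run the procedure. Telescoping gives
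\begin{equation}\label{eq:telescope}
 \vec y_\tau^TM_k\vec y_\tau=2\sum_{t<\tau}\vec y_t^TM_k\vec\Delta_t+\phi_\tau(M_k).
\end{equation}
In an admissible round, $\vec y_t^TM_k\vec\Delta_t=\vec a_k^TG^T\Theta\vec z$, and $\|\Theta^TG\vec a_k\|_2^2\leq c\Lambda L$ by~\eqref{eq:dyadic} and Lemma~\ref{lem:norms}. The other rounds contribute zero. By~\eqref{eq:martingale}, the sum in~\eqref{eq:telescope} is $c\Lambda^2L$-subgaussian. With high probability its modulus is therefore at most $c\Lambda^{3/2}\sqrt L=c\eta^{-2}\Lambda^4$ for all $k$.

Moreover, $\prob(S_\tau\neq\emptyset)\leq ne^{-\delta\tau}\leq1/n$. With probability at least $1-c\Lambda/n>0$, the bound on the sum holds, $S_\tau$ is empty, and the conclusion of Lemma~\ref{lem:round} holds in every round. Fix such an outcome. Then $\vec x=\vec y_\tau$ is a sign vector.

We show by induction that
\begin{equation}\label{eq:invariant}
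 |\phi_t(M)|\leq\varepsilon\|M_{S_t}\|_*+tR\qquad\text{for all }M\in\M .
\end{equation}
This is clear for $t=0$. Suppose that it holds for $t$. The set $\M$ is compact, convex and symmetric about zero, and $\phi_t$ is linear. Let $Y$ range over the matrices allowed in step~(1). The minimax theorem and the duality of the spectral and nuclear norms give
\[
 \min_Y\max_{M\in\M}|\phi_t(M)+\langle Y,M\rangle|
 =\max_{M\in\M}\min_Y\big(\phi_t(M)+\langle Y,M\rangle\big)
 =\max_{M\in\M}\big(\phi_t(M)-\varepsilon\|M_{S_t}\|_*\big)\leq tR .
\]
So the matrix chosen in round $t$ satisfies $|\phi_t(M)+\langle Y,M\rangle|\leq tR$ on $\M$. Adding~\eqref{eq:round} proves~\eqref{eq:invariant} for $t+1$.

Since $S_\tau=\emptyset$, we conclude that $|\phi_\tau(M_k)|\leq\tau R\leq c\eta^{-2}\Lambda^4$. As $\eta$ is an absolute constant, the theorem follows from~\eqref{eq:telescope}.
\end{proof}

\subsection{Error and variance of the probing estimator}

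\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$ be symmetric with $\sigma(A)\subset[a,b]$, and let $C_1,\dots,C_m$ be a distance-$d$ coloring of $\graph(A)$, $d\geq0$. Then there is $\vec x\in\{\pm1\}^n$ with $\disc(\vec x)\leq c\log^4n$. For this $\vec x$ and every $f$ of bounded variation on $[a,b]$,
\[
 |\T_{\vec x}(f(A))-\trace(f(A))|\leq c\log^4n\cdot\TV_d(f).
\]
\end{theorem}

\begin{proof}
Let $\vec v_1,\dots,\vec v_n$ be orthonormal eigenvectors for the eigenvalues $\lambda_1\leq\dots\leq\lambda_n$, and put
\begin{equation}\label{eq:Hk}
 H_k=\sum_{\ell=1}^mP_{C_\ell}\vec v_k\vec v_k^TP_{C_\ell}.
\end{equation}
These matrices are positive semidefinite, have trace $1$ and sum to $I$. Moreover,
\[
 \err_{\vec x}(f)=\sum_{k=1}^nf(\lambda_k)\big(\vec x^TH_k\vec x-\trace(H_k)\big).
\]
For $f=\chi_{(-\infty,t]}$, this is zero or one of the sums in Theorem~\ref{thm:balance}. That proves the bound on $\disc(\vec x)$, and~\eqref{eq:koksma} gives the rest.
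\end{proof}

\begin{remark}
For $f\in C^1[a,b]$ and $d\geq1$ we have $\TV_d(f)\leq(b-a)E_{d-1}(f')$, so the geometric convergence in $d$ for analytic $f$ is retained. Theorem~\ref{thm:main} also covers $f(t)=|t|$ and $f(t)=-t\log t$, the two nonsmooth test functions of~\cite{FRS}. Applying the theorem to $I_N\otimes A$, with separate colors for each copy, gives $N$ vectors per color whose averaged estimate has error at most $cN^{-1}\log^4(nN)\TV_d(f)$.
\end{remark}

Unbiasedness uses only that the signs are uncorrelated. The variance formula~\eqref{eq:variance} involves moments of order four, and so it holds whenever any four signs are independent Rademacher variables. With one degree of independence less, the variance can be polylogarithmic.

\begin{theorem}\label{thm:unbiased}
Under the assumptions of Theorem~\ref{thm:main}, there is a distribution on $\{\pm1\}^n$, depending on $A$ and the coloring, under which any set of at most three entries of $\vec x$ consists of independent Rademacher variables and $\E[\disc(\vec x)^2]\leq c\log^8n$. In particular, for every $f$ of bounded variation,
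\[
 \E[\T_{\vec x}(f(A))]=\trace(f(A)),\qquad\Var[\T_{\vec x}(f(A))]\leq c\log^8n\cdot\TV_d(f)^2 .
\]
\end{theorem}

\begin{proof}
Let $N=n^6$ and let $H_k$ be given by~\eqref{eq:Hk}. We form a list of matrices of order $nN$. It begins with $\frac12\vec e_s\vec e_s^T\otimes H_k$ for $s\leq N$ and $k\leq n$, in lexicographic order of $(s,k)$. It continues with
\[
 \tfrac1{4n}\,I_N\otimes(\vec e_i+\vec e_j)(\vec e_i+\vec e_j)^T,\qquad1\leq i<j\leq n .
\]
Each of the two groups has sum at most $I/2$. Theorem~\ref{thm:balance} yields signs $(\vec x^{(1)},\dots,\vec x^{(N)})$ for which all partial sums have modulus at most $\rho=c\log^4n$. Taking differences of partial sums, we get
\[
 \disc(\vec x^{(s)})\leq4\rho\quad\text{for all }s,\qquad
 |\theta_{ij}|\leq\frac{4n\rho}N,\quad\text{where }\theta_{ij}=\frac1N\sum_{s=1}^Nx_i^{(s)}x_j^{(s)} .
\]
Thus $\theta=\sum_{i<j}|\theta_{ij}|\leq2\rho n^{-3}$.

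Let $\nu_0$ be the distribution of $\pm\vec x^{(s)}$, with the sign and $s$ chosen uniformly. Let $\nu_1$ be the measure with the nonnegative density $\theta-\sum_{i<j}\theta_{ij}x_ix_j$ with respect to the uniform distribution on $\{\pm1\}^n$. It has mass $\theta$, and the integral of $x_ix_j$ is $-\theta_{ij}$ for $i<j$. We draw $\vec x$ from $(\nu_0+\nu_1)/(1+\theta)$. Then $\E[x_ix_j]=0$ for $i\neq j$. All odd moments vanish because $\vec x$ and $-\vec x$ have the same distribution. This proves the stated independence, and unbiasedness follows from~\eqref{eq:error}.

Every sign vector has $\disc(\vec x)\leq n$ by~\eqref{eq:offnorm}. Hence $\E[\disc(\vec x)^2]\leq16\rho^2+n^2\theta\leq c\log^8n$, and~\eqref{eq:koksma} bounds the variance.
\end{proof}

\subsection{Dimension-independent bounds in specific cases}
If $f$ is smooth and the neighborhoods in $\graph(A)$ grow slowly, the logarithms can be removed. The argument adapts the rounding method of Beck and Fiala~\cite{BeckFiala} and needs no eigenvectors. After a shift and a scaling we may assume $\sigma(A)\subset[-1,1]$. Let $T_k$ be the Chebyshev polynomials, and let $b_k$ be the largest number of nodes in a ball of radius $k$ in $\graph(A)$.

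\begin{proposition}\label{prop:local}
Let $A$ be symmetric with $\sigma(A)\subset[-1,1]$, and let a distance-$d$ coloring be given. Then there is $\vec x\in\{\pm1\}^n$ such that every $f=\sum_k\gamma_kT_k$ with $\sum_k|\gamma_k|<\infty$ satisfies
\[
 |\err_{\vec x}(f)|\leq4\sum_{k>d}k\,b_k^{3/2}\,|\gamma_k| .
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:error}, $\err_{\vec x}(T_k)=\vec x^TQ_k\vec x$, where $Q_k$ keeps the entries of $T_k(A)$ between distinct nodes of equal color. We have $Q_k=0$ for $k\leq d$. Each row of $Q_k$ has Euclidean norm at most $1$ and at most $b_k$ nonzeros, so its absolute sum is at most $\sqrt{b_k}$.

Start with $\vec y=0$, and let $S=\{i:|y_i|<1\}$. While $|S|>b_1$, take the largest $k$ with $|S|>kb_k$. A greedy choice finds $k+1$ nodes in $S$ with pairwise distances larger than $k$. Choose $\vec v\neq0$ supported on these nodes with $\vec v^TQ_j\vec y=0$ for $j=1,\dots,k$. The distance condition also gives $\vec v^TQ_j\vec v=0$ for these $j$. Moving $\vec y$ along $\vec v$ therefore preserves $\vec y^TQ_j\vec y$ for $j\leq k$. We move until a further entry reaches $\pm1$. Once $|S|\leq b_1$, we round the remaining entries arbitrarily and obtain $\vec x$.

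Fix $k\geq1$, and let $\vec y$ be the first iterate with $|S|\leq kb_k$. Then $\vec y^TQ_k\vec y=0$, and $\vec x-\vec y$ has at most $kb_k$ nonzeros. Hence $|\vec x^TQ_k\vec x|=|(\vec x-\vec y)^TQ_k(\vec x+\vec y)|\leq4kb_k^{3/2}$.
\end{proof}

\begin{remark}
If $f$ is analytic on $[-1,1]$, then $|\gamma_k|=\O(q^k)$ for some $q<1$. For a fixed bandwidth the bound is then $\O(d^{5/2}q^d)$, and on a $D$-dimensional lattice it is $\O(d^{1+3D/2}q^d)$, for $d\geq1$ and uniformly in $n$. These are the two cases of~\cite[Proposition~3.9]{FRS}, where the bound on the standard deviation grows like $\sqrt n$.
\end{remark}

\section{Lower bounds}\label{sec:lower}
In this section $d\geq1$, $p=d+2$ and $n\geq3p$. All matrices are tridiagonal, and we use the standard distance-$d$ coloring~\cite{FSS}
\begin{equation}\label{eq:coloring}
 \col(i)=((i-1)\bmod(d+1))+1 .
\end{equation}
Among $p$ consecutive indices, only the first and the last have the same color. Suppose that $A$ is block diagonal, with tridiagonal $p\times p$ blocks $J_1,\dots,J_s$ followed by an identity block that fills up the dimension. Then
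\begin{equation}\label{eq:blocks}
 \err_{\vec x}(f)=2\sum_{r=1}^s\sigma_r[f(J_r)]_{1p},\qquad\sigma_r=x_{(r-1)p+1}\,x_{rp}\in\{\pm1\}.
\end{equation}

Our blocks are derived from $J=\operatorname{tridiag}(-1,2,-1)\in\R^{p\times p}$, with eigenvalues $0<\lambda_1<\dots<\lambda_p<4$. Its sine eigenvectors give
\[
 [f(J)]_{1p}=\sum_{j=1}^p\omega_jf(\lambda_j),\qquad\omega_j=(-1)^{j+1}\frac2{p+1}\sin^2\frac{j\pi}{p+1}.
\]
There are three indices $j_1,j_2,j_3$ with
\begin{equation}\label{eq:weights}
 |\omega_{j_\nu}|\geq\frac2{3(d+3)},\qquad\nu=1,2,3 .
\end{equation}
For $p=3,4$ every index qualifies. For $p\geq5$, take three integers in $[(p+1)/4,3(p+1)/4]$.

\subsection{A logarithmic lower bound for all signs}
One sign $\sigma_r$ controls the error at several eigenvalues of a block. We exploit this by ordering the blocks differently near three eigenvalues of $J$. The orders come from the counterexample of Newman and Nikolov to Beck's three permutations conjecture.

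\begin{theorem}[Theorem~1 in~\cite{NN}]\label{thm:NN}
Let $s=3^k$ with $k\geq1$. There are permutations $\pi_1,\pi_2,\pi_3$ of $\{1,\dots,s\}$ such that every $\vec\sigma\in\{\pm1\}^s$ satisfies $|\sum_{r:\pi_\nu(r)\leq t}\sigma_r|\geq k/3+1$ for some $\nu\in\{1,2,3\}$ and $t\in\{1,\dots,s\}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For all $d\geq1$ and $n\geq3(d+2)$ there is a symmetric positive definite tridiagonal M-matrix $A\in\R^{n\times n}$ such that, with the coloring~\eqref{eq:coloring},
\[
 \disc(\vec x)\geq\frac1{5(d+3)}\log\frac n{d+2}\qquad\text{for every }\vec x\in\{\pm1\}^n .
\]
\end{theorem}

\begin{proof}
Let $\vec v$ be the vector of the first components of the normalized eigenvectors of $J$; none of them is zero. For $\vec\mu$ close to $\vec\lambda=(\lambda_1,\dots,\lambda_p)$, run the Lanczos process for $\operatorname{diag}(\vec\mu)$ with starting vector $\vec v$, choosing the off-diagonal coefficients negative. It produces a $p\times p$ tridiagonal matrix $J(\vec\mu)=Q^T\operatorname{diag}(\vec\mu)Q$, where the orthogonal matrix $Q$ depends continuously on $\vec\mu$ and $J(\vec\lambda)=J$. Thus $J(\vec\mu)$ is a positive definite M-matrix, and
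\[
 [f(J(\vec\mu))]_{1p}=\sum_{j=1}^p\omega_j(\vec\mu)f(\mu_j),\qquad
 \omega_j(\vec\mu)=[Q]_{j1}[Q]_{jp}\to\omega_j\quad\text{as }\vec\mu\to\vec\lambda .
\]

Let $k=\lfloor\log_3(n/p)\rfloor$ and $s=3^k$, and take the permutations of Theorem~\ref{thm:NN}. For small $h>0$, let $\vec\mu^{(r)}$ arise from $\vec\lambda$ by adding $h\pi_\nu(r)$ to entry $j_\nu$, for $\nu=1,2,3$. Build $A$ from the blocks $J_r=J(\vec\mu^{(r)})$.

Given $\vec x$, choose $\nu$ and $t$ by Theorem~\ref{thm:NN} for the signs in~\eqref{eq:blocks}. Let $f$ be the indicator of $(\lambda_{j_\nu},\lambda_{j_\nu}+ht]$. For small $h$, this interval contains exactly one eigenvalue of $J_r$ if $\pi_\nu(r)\leq t$, and none otherwise. Since $f$ is a difference of two step functions, \eqref{eq:blocks} and~\eqref{eq:weights} give
\[
 \disc(\vec x)\geq\tfrac12|\err_{\vec x}(f)|
 =\Big|\sum_{r:\pi_\nu(r)\leq t}\sigma_r\,\omega_{j_\nu}(\vec\mu^{(r)})\Big|
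 \geq\frac{2(k+3)}{9(d+3)}-o(1)
\]
as $h\to0$, uniformly in $\vec x$. Since $k+3>\log_3(n/p)+2$ and $\frac92\log3<5$, every sufficiently small $h$ gives the claim.
\end{proof}

\subsection{H\"older continuous functions}
For $0<\alpha\leq1$, let $\mathcal H_\alpha$ be the set of functions on $[0,6]$ with $|f(t)-f(t')|\leq|t-t'|^\alpha$. On these classes the best signs attain exactly the exponent $1-\alpha$. In particular, they beat the exponent $1/2$ uniformly over the class if and only if $\alpha>1/2$.

\begin{proposition}\label{prop:holder}
With the coloring~\eqref{eq:coloring} and a constant $c_d>0$ that depends only on $d$,
\[
 c_d\,n^{1-\alpha}\leq\sup_A\ \min_{\vec x\in\{\pm1\}^n}\ \sup_{f\in\mathcal H_\alpha}|\err_{\vec x}(f)|\leq c\,n^{1-\alpha}\log^4n,
\]
where $A$ ranges over the symmetric tridiagonal M-matrices with $\sigma(A)\subset[0,6]$. The upper bound holds for every symmetric $A$ with $\sigma(A)\subset[0,6]$ and every coloring.
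\end{proposition}

\begin{proof}
Sample $f$ on $n$ equal subintervals to obtain a piecewise constant $g$ with $\|f-g\|_\infty\leq6n^{-\alpha}$ and $\TV(g)\leq6n^{1-\alpha}$. We have $|\err_{\vec x}(f-g)|\leq2n\|f-g\|_\infty$, so Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, let $\gamma<2$ be the smallest gap between eigenvalues of $J$. Put $s=\lfloor n/p\rfloor$, $h=\gamma/s$ and $J_r=J+rhI$. The numbers $\lambda_j+rh$ are at least $h$ apart. Given $\vec x$, let
\[
 f(t)=\frac12\sum_{r=1}^s\sigma_r\max\{0,\ h/2-|t-\lambda_{j_1}-rh|\}^\alpha .
\]
The summands have nonoverlapping supports, so $f\in\mathcal H_\alpha$. By~\eqref{eq:blocks}, $|\err_{\vec x}(f)|=|\omega_{j_1}|\,s\,(h/2)^\alpha\geq c_dn^{1-\alpha}$.
\end{proof}

\subsection{Signs that cannot beat the square root}
Theorem~\ref{thm:unbiased} departs from~\cite{FRS} in two ways: the signs are not $4$-wise independent, and their distribution depends on the entries of $A$. Neither change suffices alone.

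\begin{proposition}\label{prop:oblivious}
Let $f(t)=1/t$ and $s=\lfloor n/p\rfloor$, and use the coloring~\eqref{eq:coloring}.
\begin{enumerate}
\item[(i)] There is a symmetric positive definite tridiagonal M-matrix for which every distribution of $4$-wise independent Rademacher signs gives $\E[\err_{\vec x}(f)^2]=4s/(d+3)^2$.
\item[(ii)] For every distribution on $\{\pm1\}^n$ there is a symmetric positive definite tridiagonal M-matrix, whose graph is the path on $n$ nodes, with $\E[\err_{\vec x}(f)^2]\geq s/(2(d+3)^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $[J^{-1}]_{1p}=1/(d+3)$. For (i), take $J_r=J$ in~\eqref{eq:blocks} and note that $\E[\sigma_r\sigma_{r'}]=0$ for $r\neq r'$.

For (ii), let each $J_r$ be $J$ or $I$, independently and with equal probability. For fixed $\vec x$, the error~\eqref{eq:blocks} then has variance $s/(d+3)^2$. By averaging, some fixed choice of the blocks gives $\E[\err_{\vec x}(f)^2]\geq s/(d+3)^2$. Replace the zeros on the two off-diagonals by a negative number of sufficiently small modulus. The claim follows by continuity.
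\end{proof}

\section{Other balancing results}\label{sec:related}
The closest earlier statement that we know concerns complex vectors. Idel and Wolf~\cite{IW} used symplectic topology to show that every unitary matrix maps some vector with entries of modulus one to another such vector. Applied to the eigenvector matrix of $A$, this gives a vector $\vec z$ of complex phases with $\vec z^*f(A)\vec z=\trace(f(A))$ for all $f$. For real signs, exactness already fails for $\operatorname{tridiag}(-1,2,-1)\in\R^{2\times2}$, of which every sign vector is an eigenvector. Theorem~\ref{thm:main} with one color is an approximate real counterpart of their result.

Classical discrepancy theory chooses signs that balance \emph{linear} forms. This includes the Beck--Fiala theorem~\cite{BeckFiala} and the recent constant bound for the Koml\'os problem; see~\cite{GFL}. These results do not apply directly to~\eqref{eq:error}, where the effect of one sign depends on all the others. That effect is not even bounded: for the projector $P=(I+H)/2$, with $H$ a symmetric Hadamard matrix scaled to be orthogonal, one sign change can alter $\vec x^TP\vec x$ by an amount of order $\sqrt n$.

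Several ingredients of Section~\ref{sec:upper} come from earlier work. The dyadic decomposition is standard in discrepancy theory. The correction $W$ follows the idea of the Gram--Schmidt walk~\cite{BDGL} and of its regularized form in~\cite{HSSZ}. Lemma~\ref{lem:uniform} is a chaining argument in the sense of~\cite{Talagrand}. What we add is the control of the quadratic terms through the nuclear norm invariant~\eqref{eq:invariant}.

Finally, lower bounds for black-box trace estimation such as those in~\cite{WWZ} do not conflict with our results. They concern methods that see the matrix only through the queries.

\section{Conclusions \& Outlook}\label{sec:conclusions}
The three choices of signs in probing lead to three different growth rates. Equal signs can give an error of order $n$, and independent signs one of order $\sqrt n$. For signs adapted to $A$, the worst error over all functions of total variation at most one lies between constant multiples of $\log n$ and $\log^4n$ in the worst case over matrices and colorings. The polylogarithmic rate is compatible with unbiasedness.

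We have not determined the exact power of the logarithm, and our logarithmic lower bound does not cover the case of a single color. We also do not know whether analytic functions admit a bound independent of $n$ for every symmetric $A$, as they do for banded and lattice matrices. For applications, the main question is whether part of the gain can be obtained at a cost comparable to that of computing the coloring.

\end{document}
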